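# Choosing from the Inference-Aware Frontier After Seeing the Test Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inference-aware policy optimization gives a decision-maker a Pareto frontier of policies that trade expected improvement against statistical significance. It is tempting to evaluate the entire frontier on the test set and choose afterwards. However, doing so may bring back the winner's curse. We determine the price of this choice. With a single treatment, a standard finite-sample confidence bound for one policy holds along the whole frontier with no correction, however inaccurate the predictive model is. With multiple treatments a correction can be necessary. We give a logarithmic one that does not count units, treatments, or policies. Finally, under the normal approximation with correctly predicted variances, we find the exact worst case for the $z$-test, allowing arbitrary convex constraints. If the predicted $z$-scores at the ends of the frontier have ratio $\rho$, then choosing freely costs as much, in the worst case, as continuously monitoring one experiment while its sample size grows by a factor of $\rho^2$. Selection bias is at most $\sqrt2$ root-mean-square standard errors, and this constant is optimal.

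## 1. Introduction

Policies learned from data often deliver less than their models predict, because optimization favors decisions whose value has been overestimated. Held-out evaluation removes this bias, but it can be too noisy to establish any improvement. Bastani et al. (2025) address this difficulty with *inference-aware policy optimization* (IAPO). They characterize the Pareto frontier between a policy's expected improvement and the expected $z$-score of its inverse propensity weighting (IPW) estimate, and they estimate this frontier from training data.

However, a frontier is not yet a decision. To avoid multiple testing, Bastani et al. recommend fixing one point before examining the test outcomes. That point must be chosen using the very model whose optimism is in question, and it is far more informative to see how each point performs. Indeed, their case studies display test estimates along the frontier and discuss policies according to the significance level they reach. We therefore ask: *how much winner's curse is left when the final policy is chosen from the frontier using the test set?*

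One might expect the answer to grow with the size of the problem. With $N$ units and $K$ treatments, the frontier is a curve in $NK$ dimensions with up to $NK$ corners, and a general curve of this kind can visit many nearly uncorrelated policies. We show that Pareto optimality prevents this behavior. Intuitively, later policies on the frontier retain most of the noise in earlier ones, so moving along the frontier resembles adding observations to a single experiment. The guarantees we obtain are correspondingly those of optional stopping.

### 1.1. Related Work

**Inference after policy selection.** General corrections for the winner's curse include Andrews et al. (2024) and Shi and Barber (2026). Closest to our setting, Chernozhukov et al. (2025) select a policy by maximizing a simultaneous confidence band calibrated by the bootstrap. They bound its critical value through the size, dimension, or entropy of the policy class. Cho et al. (2024) and Li and Imai (2023) construct asymptotic bands for threshold policies and nested subgroups, where Brownian limits go back to Miller and Siegmund (1982). IAPO policies are not nested subgroups: many units move at once, and propensities can change direction. We show that nested subgroups are nevertheless the exact worst case. Pareto testing (Laufer-Goldshtein et al. 2023) also tests along a frontier, but it stops at the first failure and does not give simultaneous confidence bounds.

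For finite samples, Sakhi et al. (2024) introduce logarithmic smoothing and show that it tightens a broad family of off-policy bounds. Their selection guarantee pays $\log|\Pi|$ for a finite class $\Pi$, and their learning guarantee pays a PAC-Bayes divergence. On the single-treatment frontier, we remove this term entirely.

**Maximal inequalities.** Ming et al. (2026) use demimartingales (Newman and Wright 1982) to prove that a product of bets remains valid when a *common* betting fraction is optimized after the fact. We borrow their demimartingale viewpoint and allow each unit its own increasing schedule of bets. For bets that change direction, we bound a Shtarkov sum (Shtarkov 1987). Classical bounds for curves use their length (Hotelling 1939, Davies 1977), which can diverge along our frontier even at a fixed variance. We instead use a running-maximum potential in the spirit of Azéma and Yor (1979) and of the pathwise Doob inequalities of Acciaio et al. (2013).

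### 1.2. Contributions

We formalize selection from the estimated frontier as a simultaneous inference problem and solve it in three settings.

- **Single treatment.** Selection is free for the logarithmic smoothing bound, at every sample size and for every predictive model (Theorem 1).
- **Multiple treatments.** The uncorrected bound can fail with probability above $0.95$ (Proposition 2). Adding a term of order $\log\log(1/\alpha)$ to its usual $\log(1/\alpha)$ repairs it, at the natural tuning and when second moments are underestimated by at most a constant factor (Theorem 2).
- **Exact price of the $z$-test.** Under the normal approximation with correct variances, the worst-case critical value depends only on the ratio of the two endpoint $z$-scores (Theorem 3). A threshold of $3$ gives a one-sided $5\%$ test of the whole frontier whenever that ratio is at most $24$.

## 2. General Framework

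We first define the estimated frontier (Section 2.1) and then recall a confidence bound for one policy (Section 2.2). Proofs omitted from the main text appear in the Appendix.

### 2.1. Problem Formulation

We use the model of Bastani et al. (2025). The test set consists of independent units $n\in[N]$ with potential outcomes $Y_{n,t}$ of finite variance, for $t\in\{0,\dots,K\}$. Independently of these outcomes, unit $n$ receives treatment $T_n$ according to known probabilities $\pi^o_{n,t}>0$. For a policy $\pi\in(\Delta^K)^N$, let
$$x_{n,t}=\frac{\pi_{n,t}}{\pi^o_{n,t}}-1,\qquad f_n=x_{n,T_n}Y_{n,T_n},\qquad \hat\tau(\pi)=\frac1N\sum_{n=1}^N f_n .$$
The mean $\tau(\pi)$ of $\hat\tau(\pi)$ is the true improvement of $\pi$ over $\pi^o$. We denote the variance by $s^2(\pi)$.

A model supplies predicted means $\hat\mu_{n,t}$ and variances $\hat\sigma^2_{n,t}>0$, and we write $\hat m_{n,t}=\hat\mu_{n,t}^2+\hat\sigma_{n,t}^2$. We condition on the training data and test covariates, so these predictions are constants. They need not be accurate. The predicted improvement and variance are
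$$\tilde\tau(\pi)=\frac1N\sum_{n,t}\pi^o_{n,t}\hat\mu_{n,t}x_{n,t},\qquad
\tilde s^2(\pi)=\frac1{N^2}\sum_n\Big[\sum_t\pi^o_{n,t}\hat m_{n,t}x_{n,t}^2-\Big(\sum_t\pi^o_{n,t}\hat\mu_{n,t}x_{n,t}\Big)^2\Big].$$
Given a closed convex set of feasible policies $D\ni\pi^o$, IAPO computes
$$\pi(\zeta)=\operatorname*{arg\,min}_{\pi\in D}\ \big\{\tilde s^2(\pi)-\zeta\,\tilde\tau(\pi)\big\},\qquad \zeta\ge0. \tag{1}$$
This path consists of the estimated Pareto frontier and its continuation back to $\pi(0)=\pi^o$. We call the whole path the *frontier*, and write $\tau(\zeta)$, $f_n(\zeta)$, and so on for quantities evaluated along it.

Since $\tilde s^2$ is a positive definite quadratic form in $x$, the path is the projection of a ray onto a convex set, so it is Lipschitz. Adding the optimality inequalities at two values of $\zeta$ shows that $\tilde\tau(\zeta)$ is nondecreasing.

We seek lower bounds on $\tau(\zeta)$ that hold for all $\zeta$ at once with probability $1-\alpha$, where $\alpha\in(0,1)$. Such bounds remain valid under any rule for choosing $\zeta$.

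### 2.2. Confidence Bound for a Fixed Policy

Until Section 5, we take $D=(\Delta^K)^N$ and $Y_{n,t}\in[0,1]$, so that $f_n\ge-1$. For $\lambda\in(0,1)$, logarithmic smoothing applied to the improvement gives the estimate
$$\hat\tau_\lambda(\zeta)=\frac1{\lambda N}\sum_n\log\big(1+\lambda f_n(\zeta)\big).$$
Because $1+y\le e^y$, we have
$$\exp\big(\lambda N[\hat\tau_\lambda(\zeta)-\tau(\zeta)]\big)\ \le\ \mathcal E_\lambda(\zeta):=\prod_n\frac{1+\lambda f_n(\zeta)}{1+\lambda\,\mathbb E f_n(\zeta)} . \tag{2}$$
The product has mean one. Thus, for each *fixed* $\zeta$, Markov's inequality gives
$$\tau(\zeta)\ \ge\ \hat\tau_\lambda(\zeta)-\frac{\log(1/\alpha)}{\lambda N} \tag{3}$$
with probability at least $1-\alpha$. One can avoid committing to a value of $\lambda$ by averaging (2) over several values before applying Markov's inequality.

## 3. Single Treatment Setting

We begin with $K=1$. We show that (3) needs no correction (Section 3.1), and then discuss what this means for the selected policy (Section 3.2).

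### 3.1. Validity Along the Whole Frontier

**Theorem 1.** *Let $K=1$, and fix any predictive model and any $\lambda\in(0,1)$. With probability at least $1-\alpha$, inequality (3) holds simultaneously for all $\zeta\ge0$. More generally, for every finitely supported distribution $\nu$ on $(0,1)$,*
$$\mathbb P\Big(\sup_{\zeta\ge0}\sum_\lambda\nu_\lambda\,\mathcal E_\lambda(\zeta)>\frac1\alpha\Big)\le\alpha .$$

This resembles Ville's inequality, but $\mathcal E_\lambda(\zeta)$ is not a martingale, since increasing $\zeta$ brings in no new data. What increases is the stake placed on each observation. The following result shows that this is enough.

**Proposition 1.** *Let $\varepsilon_1,\dots,\varepsilon_N$ be independent with mean zero, and let $\nu$ be a finitely supported distribution. Let $b_n(\zeta,\lambda)\ge0$ be deterministic, continuous and nondecreasing in $\zeta$, with $1+b_n(\zeta,\lambda)\varepsilon_n\ge0$. Then*
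$$\mathbb P\Big(\sup_{\zeta\ge0}\sum_\lambda\nu_\lambda\prod_n\big(1+b_n(\zeta,\lambda)\varepsilon_n\big)>\frac1\alpha\Big)\le\alpha .$$

When $\nu$ is a point mass and all $b_n$ coincide, this is inequality (9) of Ming et al. (2026) for independent variables.

*Proof.* By continuity, it suffices to consider a finite grid of values of $\zeta$. Start with all stakes at zero and raise them to their values at successive grid points, changing one unit at a time. This produces nonnegative integrable variables $F_0=1,F_1,\dots,F_J$, which include the values on the grid.

Suppose step $j+1$ changes unit $n$. Then $F_{j+1}-F_j=\varepsilon_nA$, where $A\ge0$ depends only on the other units. Each $F_i$ is affine in $\varepsilon_n$ with nonnegative slope, so
$$I_j=\mathbf 1\{F_0,\dots,F_j\le1/\alpha\}$$
is nonincreasing in $\varepsilon_n$. Let $I_j^0$ be its value with $\varepsilon_n$ replaced by $0$. Then $I_j\varepsilon_n\le I_j^0\varepsilon_n$, and independence gives
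$$\mathbb E[I_j(F_{j+1}-F_j)]\le\mathbb E[I_j^0A]\,\mathbb E[\varepsilon_n]=0 .$$
The stopped value $1+\sum_{j<J}I_j(F_{j+1}-F_j)$ is therefore nonnegative with mean at most one. It exceeds $1/\alpha$ whenever some $F_j$ does, so Markov's inequality applies. ∎

*Proof of Theorem 1.* When $K=1$, problem (1) minimizes a separate one-dimensional quadratic over an interval for each unit. Hence $\pi_{n,1}(\zeta)-\pi^o_{n,1}$ has a fixed sign, and its absolute value $a_n(\zeta)$ is nondecreasing (see also Bastani et al. 2025, Theorem 1). We can thus write $f_n(\zeta)=a_n(\zeta)\xi_n$, where $\xi_n$ does not depend on $\zeta$. With $\theta_n=\mathbb E\xi_n$,
$$\frac{1+\lambda a_n\xi_n}{1+\lambda a_n\theta_n}=1+b_n(\xi_n-\theta_n),\qquad b_n=\frac{\lambda a_n}{1+\lambda a_n\theta_n}.$$
The denominator is at least $1-\lambda$, and $\partial b_n/\partial a_n>0$ whatever the sign of $\theta_n$. Proposition 1 gives the second claim, and the first follows from (2). ∎

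### 3.2. Discussion

Theorem 1 lets the test set do the tuning. The selected policy competes with every point on the frontier, including the one with the best true performance.

**Corollary 1.** *Let $K=1$ and let $\hat\zeta$ maximize $\hat\tau_\lambda$. For each fixed $\zeta$, with probability at least $1-\alpha$,*
$$\tau(\hat\zeta)\ \ge\ \tau(\zeta)-\lambda\,\mathcal S_\lambda(\zeta)-\frac{2\log(2/\alpha)}{\lambda N},\qquad \mathcal S_\lambda(\zeta)=\frac1N\sum_n\mathbb E\frac{f_n(\zeta)^2}{1+\lambda f_n(\zeta)} .$$

The selection guarantee of Sakhi et al. (2024) has the same form, with $\log(2|\Pi|/\alpha)$ in place of $\log(2/\alpha)$. In this sense, the entire frontier counts as one policy.

## 4. Multiple Treatment Setting

With more treatments, a mediocre treatment can first gain probability from worse ones and later lose it to better ones. We show that this reversal has a cost (Section 4.1), and then bound that cost (Section 4.2).

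### 4.1. Failure of the Uncorrected Bound

Our bounds involve the predicted second moment
$$v(\zeta)=\sum_{n,t}\pi^o_{n,t}\hat m_{n,t}\,x_{n,t}(\zeta)^2 .$$

**Proposition 2.** *For every $N\ge10$ and $\lambda\in(0,1)$, there is an instance with $K=2$, binary outcomes, $\hat m_{n,t}=1$, and $\sup_\zeta v(\zeta)\le N^2/3$, such that with probability greater than $0.95$,*
$$\sup_{\zeta}\ \lambda N[\hat\tau_\lambda(\zeta)-\tau(\zeta)]>\log(\lambda N/13).$$

In particular, (3) fails somewhere on the frontier with probability above $0.95$ once $\lambda N\ge13/\alpha$. Intuitively, this frontier places a large stake on each unit in turn and then withdraws it, so the decision-maker can stop at a lucky unit.

### 4.2. A Dimension-Free Correction

Let $\kappa$ be any constant with $\mathbb E[Y_{n,t}^2]\le\kappa\,\hat m_{n,t}$ for all $n,t$. The choice $\kappa=1/\min_{n,t}\hat m_{n,t}$ is always valid, so this places no restriction on the model. Define
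$$C(\zeta)=2+\frac{18\,\kappa\,\lambda^2v(\zeta)}{(1-\lambda)^2}.$$

**Theorem 2.** *Fix any $K\ge1$, any predictive model, and any $\lambda\in(0,1)$. Each of the following holds with probability at least $1-\alpha$.*

1. *For a prespecified $\zeta_0$, and simultaneously for all $\zeta\le\zeta_0$,*
$$\tau(\zeta)\ \ge\ \hat\tau_\lambda(\zeta)-\frac{\log(1/\alpha)+\log C(\zeta_0)}{\lambda N}.$$
2. *Simultaneously for all $\zeta\ge0$, the same inequality holds with $2\log C(\zeta)$ in place of $\log C(\zeta_0)$.*

The usual tuning of (3) for a policy $\zeta$ sets $\lambda^2v(\zeta)=2\log(1/\alpha)$. If this gives $\lambda\le1/2$, then $C(\zeta)\le2+144\kappa\log(1/\alpha)$, whatever the values of $N$, $K$, and the propensities. Thus the correction is of lower order than $\log(1/\alpha)$, and a conservative $\kappa$ costs only its logarithm. For $\lambda\le1/2$ and fixed $\alpha\le0.95$, Proposition 2 shows that the correction in part 1 is optimal in the worst case up to a factor of two and an additive constant.

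The proof has two ingredients. Let $R_{n,t}(\zeta)$ be the total variation of $x_{n,t}$ on $[0,\zeta]$. The first ingredient is a maximal inequality that applies to any path, including a constrained frontier.

**Proposition 3.** *For every Lipschitz path of policies starting at $\pi^o$,*
$$\mathbb E\max_{u\le\zeta}\mathcal E_\lambda(u)\ \le\ 2+\frac{2\lambda^2}{(1-\lambda)^2}\sum_{n,t}\pi^o_{n,t}\,\mathbb E[Y_{n,t}^2]\,R_{n,t}(\zeta)^2 .$$

The second ingredient is specific to IAPO. Individual propensities can reverse, but their total movement is controlled by their current position.

**Proposition 4.** *Along the unconstrained frontier, for every unit $n$ and every $\zeta$,*
$$\sum_t\pi^o_{n,t}\hat m_{n,t}R_{n,t}(\zeta)^2\ \le\ 9\sum_t\pi^o_{n,t}\hat m_{n,t}x_{n,t}(\zeta)^2 .$$

## 5. Exact Price of the $z$-Test

We now turn to the test around which IAPO is designed. We allow unbounded outcomes and any closed convex $D\ni\pi^o$, such as one defined by capacity constraints. We assume that some feasible policy has $\tilde\tau>0$. The optimal value in (1) is then negative for $\zeta>0$, so $\tilde\tau(\zeta)>0$.

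As in Bastani et al. (2025), we use the normal approximation. Precisely, this section concerns the centered Gaussian process $G(\zeta)$ with the same covariance as $\hat\tau(\zeta)-\tau(\zeta)$. Define
$$\tilde Z(\zeta)=\frac{\tilde\tau(\zeta)}{\tilde s(\zeta)},\qquad \rho=\frac{\sup_{\zeta>0}\tilde Z(\zeta)}{\inf_{\zeta>0}\tilde Z(\zeta)} .$$
The ratio $\rho$ compares the predicted $z$-scores of the most significant and the expectation-maximizing ends of the frontier. It is known before any test outcome is seen.

### 5.1. Correlation Along the Frontier

**Proposition 5.** *For $0<\zeta\le\zeta'$, the correlation $\tilde r$ between $\hat\tau(\zeta)$ and $\hat\tau(\zeta')$ under the predictive model satisfies*
$$\tilde r\ \ge\ \frac{\tilde Z(\zeta')}{\tilde Z(\zeta)}\ \ge\ \frac{\tilde s(\zeta)}{\tilde s(\zeta')} .$$

Intuitively, two weakly correlated policies with similar $z$-scores could be mixed to obtain a higher $z$-score, contradicting Pareto optimality. This is a constrained version of the fact that a portfolio's correlation with the tangency portfolio equals the ratio of their Sharpe ratios (e.g., Kandel and Stambaugh 1987).

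### 5.2. Worst-Case Error and Bias

Let $B$ be standard Brownian motion and $\bar\Phi$ the standard normal upper tail. Define
$$p(\rho,z)=\mathbb P\Big(\max_{1\le u\le\rho^2}\frac{B_u}{\sqrt u}>z\Big).$$
This is the error rate of a $z$-test that is monitored continuously while its sample size grows by a factor of $\rho^2$, the continuous form of the design of Pocock (1977).

**Theorem 3.** *Suppose $s(\pi)=\tilde s(\pi)$ for all policies. Then, for any $N$, $K$, and $D$:*

1. *For every $z>0$,*
$$\mathbb P\Big(\sup_{\zeta>0}\frac{G(\zeta)}{s(\zeta)}>z\Big)\ \le\ p(\rho,z)\ \le\ e^{-z^2/2}+z^2\,\bar\Phi(z)\log\rho . \tag{4}$$
2. *Every selection rule $\hat\zeta$ satisfies $\mathbb E\,G(\hat\zeta)\le\sqrt{2\,\mathbb E\,s^2(\hat\zeta)}$.*
3. *Both results are sharp. Over instances with ratio at most $\rho$, the supremum of the left side of (4) equals $p(\rho,z)$, and the constant $2$ in part 2 cannot be reduced. This holds even among unconstrained single-treatment instances with $\tau\equiv0$ and exactly Gaussian IPW estimates.*

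By the law of the iterated logarithm, $p(\rho,z)\to1$ as $\rho\to\infty$, so no threshold works for every frontier. However, (4) shows that the required threshold grows at most like $\sqrt{2\log\log\rho}$, while the predicted gain in $z$-score from using IAPO is the factor $\rho$ itself.

The conclusion also survives errors in the predicted variances.

**Corollary 2.** *Suppose $c\,\tilde s^2(\pi)\le s^2(\pi)\le\chi c\,\tilde s^2(\pi)$ for all $\pi\in(\Delta^K)^N$, where $c>0$ and $\chi\ge1$. For each integer $J\ge1$ with $\chi(1-\rho^{-1/J})<1$,*
$$\mathbb P\Big(\sup_{\zeta>0}\frac{G(\zeta)}{s(\zeta)}>z\Big)\le J\,p(\rho_J,z),\qquad \rho_J=\frac1{1-\chi(1-\rho^{-1/J})}.$$

For $\chi$ close to one, we can take $J=1$. For any $\chi$ and $\rho>1$, the choice $J=\lceil2\chi\log\rho\rceil$ gives $\rho_J\le2$.

## 6. Use in a Policy Optimization Pipeline

Our results allow the last two steps of IAPO to be exchanged. The practitioner (1) trains the model and computes the frontier, (2) fixes a confidence bound, including its tuning parameters, (3) evaluates the entire frontier on the test set, and (4) deploys any policy whose bound is satisfactory.

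For a finite-sample guarantee, the bound comes from Theorem 1 or Theorem 2, or from Proposition 3 if there are constraints. For a $z$-test under the conditions of Theorem 3, inequality (4) gives the following sufficient thresholds at the one-sided $5\%$ level.

| Ratio $\rho$ at most | $2.5$ | $24$ | $10^7$ |
|---|---|---|---|
| Threshold | $2.7$ | $3.0$ | $3.5$ |

For comparison, one prespecified policy needs $1.645$. At the size of the vaccination study in Bastani et al. (2025), with $N=203{,}429$ and $K=22$, a Bonferroni correction over $NK$ corners needs about $5.6$. The bootstrap of Chernozhukov et al. (2025) can give a smaller threshold for a particular frontier. Theorem 3 identifies the worst case of the Gaussian quantile that it estimates.

## 7. Conclusion

We have shown that the inference-aware frontier can be searched using the test set at little or no statistical cost. Its Pareto optimality, introduced to make individual policies easier to evaluate, also limits how much noise can be gained by choosing among them.

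Two questions remain. First, the sharp result in Theorem 3 uses the normal approximation, while the finite-sample constants in Theorem 2 are not optimized. It would be useful to know whether a constant correction suffices in finite samples when the model is correct. Second, we have not established an analog of Proposition 4 under constraints that couple different units.

## Appendix: Proofs

We use Slepian's (1962) inequality in the following form. If centered Gaussian vectors $X,X'$ have equal coordinate variances and $\mathrm{Cov}(X_i,X_j)\ge\mathrm{Cov}(X'_i,X'_j)$ for all $i,j$, then $\mathbb P(\exists i:X_i>c_i)\le\mathbb P(\exists i:X'_i>c_i)$ for all constants $c_i$.

We also need the form of the unconstrained frontier, which restates the characterization of Bastani et al. (2025). Problem (1) separates across units, so fix a unit and drop its index. The constraints are $x_t\ge-1$ and $\sum_t\pi^o_tx_t=0$. The first-order conditions give
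$$x_t=\max\Big\{-1,\ \frac{\omega\hat\mu_t-\beta}{\hat m_t}\Big\},\qquad \omega=\frac{N\zeta}2+\sum_t\pi^o_t\hat\mu_tx_t, \tag{5}$$
where $\beta$ is a rescaled multiplier for the equality constraint. The last sum is the unit's predicted gain. It is continuous, starts at zero, and is nondecreasing in $\zeta$ by the argument in Section 2.1. Thus $\zeta\mapsto\omega$ is an increasing homeomorphism of $[0,\infty)$.

### Proof of Corollary 1

The identity $(1+y)^{-1}=1-y+y^2/(1+y)$ and independence give
$$\mathbb E\,e^{-\lambda N\hat\tau_\lambda(\zeta)}\le\exp\big(-\lambda N\tau(\zeta)+\lambda^2N\mathcal S_\lambda(\zeta)\big).$$
Let $d=\log(2/\alpha)/(\lambda N)$. By Markov's inequality, $\hat\tau_\lambda(\zeta)\ge\tau(\zeta)-\lambda\mathcal S_\lambda(\zeta)-d$ with probability at least $1-\alpha/2$. By Theorem 1, $\tau(\hat\zeta)\ge\hat\tau_\lambda(\hat\zeta)-d$ with probability at least $1-\alpha/2$. Combine these with $\hat\tau_\lambda(\hat\zeta)\ge\hat\tau_\lambda(\zeta)$. ∎

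### Proof of Proposition 2

For a small $\delta\in(0,1/2)$, take
$$\pi^o_n=\Big(1-\frac6N,\ \frac3N,\ \frac3N\Big),\qquad \hat\mu_{n,t}=t\,\delta^n,\qquad \hat m_{n,t}=1,\qquad Y_{n,t}=\mathbf 1\{t=1\}.$$
Every propensity is at least $3/N$, so each unit contributes at most $N/3$ to $v(\zeta)$.

By (5), unit $n$ has weights $1+x_{n,t}=\max\{0,\,1+u_nt-\beta_n\}$, where $u_n=\omega_n\delta^n$. Its policy is therefore a continuous function of $u_n$ that does not depend on $n$ or $\delta$. Substitution shows that this policy is $\pi^o_n$ at $u_n=0$, is $(0,\frac13,\frac23)$ at $u_n=N/9$, and is $(0,0,1)$ for $u_n\ge N/3$.

The predicted gain lies in $[0,2\delta^n]$, so $0\le u_n-N\zeta\delta^n/2\le2\delta^{2n}$. Let $\zeta_n$ solve $u_n(\zeta_n)=N/9$. As $\delta\to0$, it follows that $u_j(\zeta_n)\to\infty$ for $j<n$ and $u_j(\zeta_n)\to0$ for $j>n$.

With probability $1-(1-3/N)^N>0.95$, some unit receives treatment $1$. Let $n$ be the first such unit. At $\zeta_n$, consider the terms of
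$$\lambda N[\hat\tau_\lambda-\tau]=\sum_j\big[\log(1+\lambda f_j)-\lambda\,\mathbb Ef_j\big].$$

- For $j<n$ and small $\delta$, we have $f_j=0$ and $\mathbb Ef_j=-3/N$, so the term is positive.
- For $j=n$, we have $f_n=N/9-1$ and $\mathbb Ef_n\le1/3$, so the term is at least $\log(\lambda N/9)-1/3$.
- The terms with $j>n$ tend to zero as $\delta\to0$, uniformly over the finitely many assignments.

Since $\log(13/9)>1/3$, the claim holds for small enough $\delta$. ∎

### Proof of Proposition 3

We differentiate a potential involving the running maximum, and then remove one unit at a time. Write
$$g_n=\lambda f_n,\qquad L_n=\frac{1+g_n}{1+\mathbb Eg_n},\qquad \mathcal E=\prod_nL_n,\qquad \mathcal E_{-n}=\prod_{j\ne n}L_j .$$
Let $S(u)=\max_{y\le u}\mathcal E(y)$ and $w=\mathcal E/S\in(0,1]$. On $[0,\zeta]$, all these processes are bounded and Lipschitz with deterministic constants, which justifies the exchanges of limits below. Derivatives are understood almost everywhere.

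Let $\Psi=S+\mathcal E^2/S$, so that $\Psi(0)=2$. Since $S$ is locally constant where $w<1$,
$$\Psi'=(1-w^2)S'+2w\mathcal E'=2\sum_nw\,\mathcal E_{-n}L_n' . \tag{6}$$

Fix $u$ and $n$, and note that $w=\min_{y\le u}\mathcal E(u)/\mathcal E(y)$. Define $w_n\in(0,1]$ by the same formula with $\mathcal E/(1+g_n)$ in place of $\mathcal E$. Then $w_n$ depends only on the other units.

Let $M_-$ and $M_+$ be the minimum and maximum of $1+g_n$ on $[0,u]$, and let $V_n(u)=\int_0^u|g_n'|$. The ratio $w/w_n$ lies between $M_-/M_+$ and $M_+/M_-$. As $w$ and $w_n$ are both at most one,
$$|w-w_n|\le1-\frac{M_-}{M_+}\le\frac{V_n}{M_+}.$$
Also $1+\mathbb Eg_n\ge1-\lambda$ and $M_+\ge\max\{1,1+g_n(u)\}$, so
$$|L_n'|\le\frac{|g_n'|+(1+g_n)\,\mathbb E|g_n'|}{(1-\lambda)^2}\le\frac{M_+\,(V_n'+\mathbb EV_n')}{(1-\lambda)^2}.$$

Because $\mathbb EL_n\equiv1$, we have $\mathbb EL_n'=0$, and hence $\mathbb E[w_n\mathcal E_{-n}L_n']=0$. Moreover, $\mathcal E_{-n}$ has mean one and is independent of unit $n$. Therefore
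$$\mathbb E[w\,\mathcal E_{-n}L_n']=\mathbb E[(w-w_n)\,\mathcal E_{-n}L_n']\le\frac{\mathbb E[V_nV_n']+\mathbb EV_n\,\mathbb EV_n'}{(1-\lambda)^2}.$$
The numerator integrates over $[0,\zeta]$ to $\frac12\mathbb E[V_n(\zeta)^2]+\frac12(\mathbb EV_n(\zeta))^2\le\mathbb E[V_n(\zeta)^2]$. By (6),
$$\mathbb ES(\zeta)\le\mathbb E\Psi(\zeta)\le2+\frac2{(1-\lambda)^2}\sum_n\mathbb E[V_n(\zeta)^2].$$
Substituting $V_n(\zeta)=\lambda Y_{n,T_n}R_{n,T_n}(\zeta)$ completes the proof. ∎

### Proof of Proposition 4

We show that each coordinate changes direction at most once, and then bound its running maximum. Fix a unit and use the parameter $\omega$ from (5), which leaves total variations unchanged.

Define
$$H(\omega,\beta)=\sum_t\pi^o_t\max\{-1,(\omega\hat\mu_t-\beta)/\hat m_t\}.$$
As $\beta$ increases, $H$ decreases from $+\infty$ to $-1$, strictly while it exceeds $-1$. So the multiplier $\beta(\omega)$ is the unique root of $H(\omega,\cdot)$, and $\beta(0)=0$.

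The function $H$ is convex and piecewise linear, and $\{H\le0\}$ is the epigraph of $\beta$. Hence $\beta$ is convex and piecewise linear, and $\omega\hat\mu_t-\beta(\omega)$ is concave. It follows that $x_t$ is first nondecreasing and then nonincreasing, where either phase may be empty. Writing $U_t(\omega)=\max_{0\le\omega'\le\omega}x_t(\omega')$, we obtain $R_t=2U_t-x_t$.

Use the inner product $\langle a,b\rangle=\sum_t\pi^o_t\hat m_ta_tb_t$. For fixed $\omega$, the function
$$h(y)=\max_{0\le\omega'\le\omega}\{\omega'y-\beta(\omega')\}$$
is nonnegative and nondecreasing, and $\hat m_tU_t=h(\hat\mu_t)$. For almost every $\omega$, each derivative $x_t'$ is either zero or has the sign of $\hat\mu_t-\beta'(\omega)$. Since $\sum_t\pi^o_tx_t'=0$,
$$\langle U,x'\rangle=\sum_t\pi^o_t\big[h(\hat\mu_t)-h(\beta'(\omega))\big]x_t'\ \ge\ 0 .$$
In addition, $\langle U-x,U'\rangle=0$, because $U_t$ is locally constant where $U_t>x_t$. Consequently,
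$$\frac d{d\omega}\big(\|x\|^2-\|U-x\|^2\big)=2\langle x,x'\rangle+2\langle U-x,x'\rangle=2\langle U,x'\rangle\ge0 .$$
Both norms vanish at $\omega=0$, so $\|U-x\|\le\|x\|$. Thus $\|R\|=\|2(U-x)+x\|\le3\|x\|$. ∎

### Proof of Theorem 2

Propositions 3 and 4 give $\mathbb E\max_{u\le\zeta}\mathcal E_\lambda(u)\le C(\zeta)$. Part 1 follows from (2) and Markov's inequality.

For part 2, fix $\zeta_0$. For $y\ge2$, let $\zeta_y$ be the largest $\zeta\le\zeta_0$ with $C(\zeta)\le y$. It exists because $C$ is continuous and $C(0)=2$. Let $S_y=\max_{u\le\zeta_y}\mathcal E_\lambda(u)$, so that $\mathbb ES_y\le y$. For every $\zeta\le\zeta_0$,
$$\frac{\mathcal E_\lambda(\zeta)}{C(\zeta)^2}=\int_{C(\zeta)}^\infty\frac{2\,\mathcal E_\lambda(\zeta)}{y^3}\,dy\le\int_2^\infty\frac{2S_y}{y^3}\,dy .$$
The right side has expectation at most $\int_2^\infty2y^{-2}dy=1$. Letting $\zeta_0\to\infty$ gives $\mathbb E\sup_\zeta[\mathcal E_\lambda(\zeta)/C(\zeta)^2]\le1$. Apply (2) and Markov's inequality again. ∎

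### Proof of Proposition 5

Let $\langle\cdot,\cdot\rangle$ be the inner product with $\|x\|=\tilde s$. Write $x=x(\zeta)$ and $y=x(\zeta')$. Optimality of $x$ in (1) implies, for every feasible $q$,
$$2\langle x,q-x\rangle\ge\zeta\,[\tilde\tau(q)-\tilde\tau(x)].$$
Taking $q=0$ gives $\zeta/2\ge\|x\|^2/\tilde\tau(x)$. Taking $q=y$ and using $\tilde\tau(y)\ge\tilde\tau(x)>0$ then gives
$$\langle x,y\rangle\ \ge\ \|x\|^2+\frac{\|x\|^2}{\tilde\tau(x)}[\tilde\tau(y)-\tilde\tau(x)]=\|x\|^2\,\frac{\tilde\tau(y)}{\tilde\tau(x)}\ \ge\ \|x\|^2 .$$
Divide by $\|x\|\|y\|$. ∎

### Proof of Theorem 3

The process $G$ is a Gaussian linear functional of $x(\zeta)$, so it is continuous. We may therefore apply Slepian's inequality on finite grids and pass to the limit.

*Part 1.* Correlations are at most one, so Proposition 5 shows that $\tilde Z$ is nonincreasing. Let $u(\zeta)=(\sup\tilde Z/\tilde Z(\zeta))^2\in[1,\rho^2]$. The process $B_{u(\zeta)}/\sqrt{u(\zeta)}$ has unit variance and correlation $\tilde Z(\zeta')/\tilde Z(\zeta)$ at $\zeta\le\zeta'$. Proposition 5 and Slepian's inequality give the first inequality in (4).

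For the second, we use a standard Dirichlet-form estimate. Let $T=\log\rho$, and let $X_t=e^{-t}B_{e^{2t}}$ be the stationary Ornstein–Uhlenbeck process. Its transition operator $P$ over time $T/k$ acts on $L^2$ of the standard normal law, and has eigenvalue $e^{-jT/k}$ on the $j$th Hermite polynomial. Since $1-e^{-y}\le y$, every Lipschitz $\varphi$ satisfies
$$k\langle\varphi,(I-P)\varphi\rangle\le T\|\varphi'\|^2 .$$
Let $E=(-\infty,z]$ and $A=\mathbf 1_EP\mathbf 1_E$. This operator is self-adjoint, preserves nonnegativity, and has spectrum in $[0,1]$, where $y^k\ge1-k(1-y)$. Hence, if $0\le\varphi\le\mathbf 1_E$,
$$\mathbb P\Big(\max_{0\le i\le k}X_{iT/k}\le z\Big)=\langle\mathbf 1_E,A^k\mathbf 1_E\rangle\ge\langle\varphi,A^k\varphi\rangle\ge\|\varphi\|^2-T\|\varphi'\|^2 .$$
Take $\varphi(y)=\max\{0,1-e^{z(y-z)}\}$. With $\phi$ the standard normal density, completing the square gives
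$$\int_{-\infty}^ze^{z(y-z)}\phi(y)\,dy=\tfrac12e^{-z^2/2},\qquad \int_{-\infty}^ze^{2z(y-z)}\phi(y)\,dy=\bar\Phi(z).$$
Thus $\|\varphi\|^2=1-e^{-z^2/2}$ and $\|\varphi'\|^2=z^2\bar\Phi(z)$. Letting $k\to\infty$ through powers of two proves (4).

*Part 2.* By Proposition 5, $\mathrm{Cov}(G(\zeta),G(\zeta'))\ge\min\{s^2(\zeta),s^2(\zeta')\}$. Slepian's inequality, applied against $B_{s^2(\zeta)}$, gives for all $\gamma,y>0$
$$\mathbb P\Big(\sup_\zeta\big[G(\zeta)-\tfrac\gamma2s^2(\zeta)\big]>y\Big)\le\mathbb P\Big(\sup_{u\ge0}\big[B_u-\tfrac\gamma2u\big]>y\Big)=e^{-\gamma y}.$$
Integrating over $y$ yields $\mathbb EG(\hat\zeta)\le1/\gamma+\frac\gamma2\mathbb Es^2(\hat\zeta)$. Minimize over $\gamma$.

*Part 3.* Let $K=1$ and $\pi^o_{n,t}=1/2$, and let every $Y_{n,t}$ be standard normal. Let the model predict $\hat\mu_{n,1}=-\hat\mu_{n,0}=\theta_n>0$ and $\hat\sigma_{n,t}=1$. Writing $\pi_{n,1}=(1+a_n)/2$, we have $f_n=a_n\xi_n$ for independent standard normal $\xi_n$. Hence
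$$\tau=0,\qquad s^2=\tilde s^2=\frac1{N^2}\sum_na_n^2,\qquad \tilde\tau=\frac1N\sum_n\theta_na_n,\qquad a_n(\zeta)=\min\Big\{1,\frac{N\zeta\theta_n}2\Big\}.$$
Take $\theta_n=1$ for $n\le k$ and $\theta_n=\delta^{n-k}$ for $n>k$, where $\delta\in(0,1)$. Since $\theta_n^2\le\theta_n$, the ratio of this instance is
$$\frac{\sqrt{N\sum_n\theta_n^2}}{\sum_n\theta_n}\le\sqrt{N/k}.$$
For $k\le j\le N$, the vector $a$ at $\zeta=2/(N\theta_j)$ converges, as $\delta\to0$, to the indicator of the first $j$ units. At these points $(NG,N^2s^2)\to(B_j,j)$, where $B_j=\xi_1+\dots+\xi_j$.

With $N=\lfloor\rho^2k\rfloor$, the lower limit of the left side of (4) as $\delta\to0$ is at least $\mathbb P(\max_{k\le j\le N}B_j/\sqrt j>z)$. By Brownian scaling and continuity, this tends to $p(\rho,z)$ as $k\to\infty$.

Finally, suppose part 2 held with a constant $c$ in place of $2$. Choosing $\hat\zeta$ to maximize $\gamma G-\gamma^2s^2/2$ would give
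$$\mathbb E\max_\zeta\big[\gamma G(\zeta)-\tfrac12\gamma^2s^2(\zeta)\big]\le\max_{y\ge0}\big(\sqrt{cy}-y/2\big)=c/2 .$$
Take $k=1$, $N=M^2$, and $\gamma=N/\sqrt M$, and let $\delta\to0$. Fatou's lemma and scaling give $\mathbb E\max_{0\le j\le M^2}[B_{j/M}-j/(2M)]\le c/2$. As $M\to\infty$ through powers of two, the left side increases to $\mathbb E\sup_{u\ge0}[B_u-u/2]=1$. Thus $c\ge2$. ∎

### Proof of Corollary 2

Let $\|\cdot\|$ and $\|\cdot\|_*$ be the norms given by $\tilde s$ and $s/\sqrt c$. Because $\pi^o$ is in the relative interior of $(\Delta^K)^N$, the assumed comparison extends by homogeneity to the linear span of the vectors $x$.

Let $a,b$ be two frontier vectors rescaled so that $\|a\|=\|b\|=1$. Let $\tilde r$ and $r$ be their predicted and true correlations. Then
$$2(1-r)\le2\|a\|_*\|b\|_*(1-r)\le\|a-b\|_*^2\le\chi\|a-b\|^2=2\chi(1-\tilde r).$$
If $\rho=1$, Proposition 5 gives $r=1$ and the claim is immediate.

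Otherwise, let $h(\zeta)=\log(\sup\tilde Z/\tilde Z(\zeta))$, and divide $[0,\log\rho]$ into $J$ intervals of length $\ell=(\log\rho)/J$. For two policies whose values $h,h'$ lie in the same interval, Proposition 5 gives $r\ge e^{-q(|h-h'|)}$, where
$$q(y)=-\log\big(1-\chi(1-e^{-y})\big).$$
On $[0,\ell]$, the derivative $q'(y)=\chi/(\chi-(\chi-1)e^y)$ is nondecreasing, so $q$ is convex. Since $q(0)=0$ and $q(\ell)=\log\rho_J$, we obtain $r\ge\rho_J^{-|h-h'|/\ell}$.

On the interval starting at $h_0$, apply Slepian's inequality against $B_u/\sqrt u$ at $u=\rho_J^{2(h-h_0)/\ell}\in[1,\rho_J^2]$. The probability of an exceedance in that interval is at most $p(\rho_J,z)$. Summing over the $J$ intervals proves the claim. ∎
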